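# Minimax Linear Regression with Horizon-Free Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression with square loss and labels in $[-B,B]$, against linear predictors in $\mathbb R^d$ of any norm. Malek and Bartlett (2018) showed that, under box and continuation conditions, one matrix describing the scale of the covariates lets the learner play the minimax strategy without knowing the horizon $T$. Their regret bound, like the best later one, grows as $\ln T$.

We remove the horizon from the regret itself. We attach a different scale matrix to every covariate sequence that spans $\mathbb R^d$. Given only this matrix and $B$, a strategy using $O(d^2)$ time per round has regret at most $dB^2\ln(1+L^*/(dB^2))+9dB^2$, where $L^*$ is the loss of the best predictor. In the worst case over sequences with the given matrix, this is minimax to within $13dB^2$, simultaneously for all horizons $T\ge d$ and all loss levels. For $d\ge2$, a learner given only the Gram matrix, or only the matrix of Malek and Bartlett, can be forced into unbounded regret while $L^*$ is arbitrarily small. We also extend their strategy to a family that is exactly minimax, under a box condition, when the learner's loss is discounted by a fixed factor.

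## 1 Introduction

In round $t$ of online linear regression, the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t$, sees $y_t\in[-B,B]$, and pays $\ell_t=(\hat y_t-y_t)^2$. An adversary selects the covariates, the labels and the final round $T$, all adaptively. The regret is

$$R_T=\hat L_T-L_T^*,\qquad \hat L_T=\sum_{t\le T}\ell_t,\qquad L_T^*=\min_{\theta\in\mathbb R^d}\sum_{t\le T}(\theta^\top x_t-y_t)^2 .$$

For $d\ge2$, sublinear regret requires some advance information about the covariates [Chen et al., 2026]. Malek and Bartlett [2018] give the learner one matrix, which acts as a covariate budget. Their main theorem says that a forward recursion started from this matrix is exactly minimax when the adversary respects the budget and two more conditions. A box condition keeps the predictions in the label range, and a continuation condition makes early stopping unprofitable.

Their strategy does not depend on $T$, but their regret bound has leading term $2dB^2\ln T$. We ask whether one matrix can make the regret independent of $T$ as well, so that a long game is costly only when the linear model fits badly.

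### 1.1 Our Contributions

For $\Sigma\succ0$, let $\mathcal E(\Sigma)$ be the set of covariate sequences, of any finite length, with

$$\sum_t\Big(1-\frac1{x_t^\top\Sigma^{-1}x_t}\Big)_+x_tx_t^\top=\Sigma. \tag{1}$$

Covariates in the ellipsoid $x^\top\Sigma^{-1}x\le1$, including zero, contribute nothing. Every sequence that spans $\mathbb R^d$ belongs to $\mathcal E(\Sigma)$ for exactly one $\Sigma$ (Lemma 3).

For a class $\mathcal X$ of covariate sequences, let $\mathcal V(\mathcal X,T,L)$ be the minimax regret over games with at most $T$ rounds, covariates in $\mathcal X$, and best linear loss at most $L<\infty$. Strategies are deterministic and may depend on $\mathcal X,T,L,B$. The value $T=\infty$ allows every finite length.

**Theorem 1.** *For every $\Sigma\succ0$ and $B>0$, there is a strategy that depends only on $(\Sigma,B)$, takes $O(d^2)$ time per round, and satisfies*

$$R_T\le dB^2\Big(\ln\Big(1+\frac{L_T^*}{dB^2}\Big)+9\Big)$$

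*for all $T$, all $x_1^T\in\mathcal E(\Sigma)$ and all labels in $[-B,B]$. Conversely, for $d\le T\le\infty$ and $0\le L\le TB^2$,*

$$\mathcal V(\mathcal E(\Sigma),T,L)\ge dB^2\max\Big\{1,\ \ln\Big(1+\frac{L}{dB^2}\Big)-4\Big\}, \tag{2}$$

*even if the covariates are announced in advance.*

Thus knowledge of $T$, $L$ and all the covariates is worth at most $13dB^2$ in the worst case. There is no box or continuation condition; the announced matrix only has to be correct. In fixed design the learner can compute it, so the upper bound covers every spanning design.

Theorem 1 is optimal up to an additive term. For exact optimality under a box condition, Section 3 gives a family of games and strategies that contains the strategy of Malek and Bartlett.

Section 5 treats approximate scale information and shows that neither of the previously used matrices can replace (1). For $B=1$, $d\ge2$, $T\ge16d$ and $L\le T$, the rates are as follows.

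| Matrix given to the learner | Minimax regret | Range |
|---|---|---|
| Gram matrix | $\Theta(d\ln(T/d))$ | $L\ge d\ln(T/d)$ |
| Malek–Bartlett matrix | $\Theta(d\ln(1+L/d)+d\ln\ln(T/d))$ | $L\ge d\ln\ln(T/d)$ |
| Solution of (1) | $d\ln(1+L/d)\pm O(d)$ | $L\ge0$ |

### 1.2 Related Work

The forecaster of Vovk [2001] and Azoury and Warmuth [2001] has logarithmic regret for bounded covariates and comparators. Building on Takimoto and Warmuth [2000], Bartlett et al. [2015] solved the fixed-design game with unrestricted comparators under the box condition. Malek and Bartlett [2018] reversed that recursion. We take from them the idea of a regularizer that is spent during the game.

The best previous bound we know for arbitrary designs and comparators is $dB^2(1+\ln(1+T/d))$, due to Gaillard et al. [2019]; see also Qian et al. [2024]. It requires the Gram matrix and $T$. Since $L_T^*\le TB^2$, Theorem 1 never exceeds it by more than $8dB^2$, and is smaller by an unbounded factor when $L_T^*$ stays bounded. Our proof of (2) follows the van Trees argument of Gaillard et al., using growing covariates to avoid their $\ln\ln T$ loss.

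Regret logarithmic in the comparator's loss was obtained by Orabona et al. [2012] and by Moroshko and Crammer [2013], who also reweight the rank-one updates. Those bounds depend on the norms of the covariates and the comparator. Their logarithm is multiplied by a bound on the comparator's single-round loss, so they are not uniform over $\mathbb R^d$.

Comparing the learner's loss with a multiple of the best loss goes back to Cesa-Bianchi et al. [1996]. Our tuning combines the self-confident principle of Auer et al. [2002] with a virtual queue [Neely, 2010]. Equation (1) has the form of an M-estimator of scatter [Maronna, 1976] and is a soft version of the minimum-volume enclosing ellipsoid.

## 2 Forward Recursions with a Covariate Budget

Write $\Pi_t=\sum_{i\le t}x_ix_i^\top$, $s_t=\sum_{i\le t}y_ix_i$ and $\sigma_t^2=\sum_{i\le t}y_i^2$. If $\Pi_T\succ0$, then $L_T^*=\sigma_T^2-s_T^\top\Pi_T^{-1}s_T$.

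Each of our strategies starts from a matrix $A_0\succ0$ and, after seeing $x_t$, chooses a *spending rate* $r_t\ge0$. Set

$$w_t=\frac1{1+r_t},\qquad c_t=1-w_t,\qquad A_t=A_{t-1}+w_tx_tx_t^\top,\qquad P_t=A_t^{-1}.$$

The unspent budget is $A_t-\Pi_t=A_0-\sum_{i\le t}c_ix_ix_i^\top$. Define also

$$v_t=x_t^\top P_{t-1}x_t,\qquad h_t=x_t^\top P_tx_t,\qquad g_t=h_t-r_t,\qquad p_t=w_t\,x_t^\top P_{t-1}s_{t-1}.$$

The Sherman–Morrison formula gives $P_tx_t=P_{t-1}x_t/(1+w_tv_t)$. Hence

$$1-g_t=\frac1{w_t(1+w_tv_t)}>0,\qquad h_t=(1-g_t)w_tv_t,\qquad g_t\le\frac{w_tv_t}{1+w_tv_t}\le\ln(1+w_tv_t). \tag{3}$$

**Lemma 1.** *If $\sum_{t\le T}c_tx_tx_t^\top\succeq A_0$, then*

$$-L_T^*\le\sum_{t\le T}\big[r_ty_t^2-(1-g_t)(p_t-y_t)^2\big].$$

*Equality holds if $\sum_{t\le T}c_tx_tx_t^\top=A_0$.*

*Proof.* Let $\Phi_t=s_t^\top P_ts_t-\sigma_t^2$. By Sherman–Morrison and (3),

$$x_t^\top P_ts_{t-1}=(1-g_t)p_t,\qquad s_{t-1}^\top(P_{t-1}-P_t)s_{t-1}=(1-g_t)p_t^2.$$

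Therefore

$$\Phi_t-\Phi_{t-1}=(1-g_t)(2p_ty_t-p_t^2)+(h_t-1)y_t^2=r_ty_t^2-(1-g_t)(p_t-y_t)^2 .$$

The hypothesis says $0\prec A_T\preceq\Pi_T$, so $\Phi_T\ge-L_T^*$, with equality if $A_T=\Pi_T$. ∎

**Lemma 2.** *If $0\le\omega_t\le w_t$ for all $t$, then*

$$\sum_t\ln(1+\omega_tv_t)\le d\ln\Big(1+\frac1d\sum_t\omega_t\,x_t^\top P_0x_t\Big).$$

*Proof.* The matrices $G_t=A_0+\sum_{i\le t}\omega_ix_ix_i^\top$ satisfy $G_t\preceq A_t$, so $\det G_t/\det G_{t-1}\ge1+\omega_tv_t$. Multiply over $t$ and use $\det(P_0G_T)\le(\operatorname{tr}(P_0G_T)/d)^d$. ∎

## 3 An Exact Minimax Strategy

Fix a *price* $\rho\in[0,1)$, and charge the adversary $\rho$ for each unit of loss it inflicts. Its payoff becomes

$$R_T^\rho=(1-\rho)\hat L_T-L_T^*.$$

For this game we use the rates $r_t=(h_t-\rho)_+$, so that $g_t=\min\{h_t,\rho\}$. Since $1-g_t=(1+r_t)^2/(1+r_t+v_t)$ is strictly increasing in $r_t$, this rule has the unique forward solution

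$$r_t=\tfrac12\Big(\sqrt{(1-\rho)^2+4(1-\rho)v_t}-1-\rho\Big)_+ . \tag{4}$$

Let $\mathcal A_\rho(\Sigma)$ be the set of sequences for which (4), started at $A_0=\Sigma$, ends with $A_T=\Pi_T$. The recursion can also be run backwards from $A_T=\Pi_T\succ0$, and it preserves positive definiteness because $w_th_t<1$. Each spanning sequence therefore lies in $\mathcal A_\rho(\Sigma)$ for exactly one $\Sigma$.

Given label bounds $B_t$, the box condition is

$$\sum_{i<t}w_t\,|x_t^\top P_{t-1}x_i|\,B_i\le B_t\quad\text{for all }t. \tag{5}$$

At $\rho=0$, the prediction $p_t=x_t^\top P_ts_{t-1}$ is the strategy of Malek and Bartlett, (5) is their box condition, and $\mathcal A_0(\Sigma)$ consists of the sequences that exhaust their budget. A price $\rho\in(0,1/2]$ keeps exact optimality and bounds the value uniformly in $T$.

**Theorem 2.** *Let $x_1^T\in\mathcal A_\rho(\Sigma)$ and $|y_t|\le B_t$. The strategy $\hat y_t=p_t$, which needs only $\Sigma$ and $\rho$, guarantees $R_T^\rho\le\sum_tB_t^2r_t$. If (5) holds, no strategy guarantees less, even knowing $x_1^T$. With or without (5),*

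$$\sum_tr_t\le\begin{cases}(1-\rho)\,d\,\big(\ln(1/\rho)+\rho\big),&0<\rho\le1/2,\\ d\,\big(2+\ln(1+T/d)\big),&\rho=0.\end{cases}$$

*Proof.* By Lemma 1, every strategy satisfies

$$R_T^\rho=\sum_t\big[(1-\rho)(\hat y_t-y_t)^2-(1-g_t)(p_t-y_t)^2+r_ty_t^2\big].$$

Since $g_t\le\rho$, predicting $p_t$ makes term $t$ at most $B_t^2r_t$.

Under (5), $|p_t|\le B_t$. If $r_t=0$, the adversary plays $y_t=p_t$. If $r_t>0$, then $g_t=\rho$, and the adversary plays $-B_t$ when $\hat y_t\ge p_t$ and $B_t$ otherwise. In each case term $t$ is at least $B_t^2r_t$.

To bound $\sum_t r_t$, consider only rounds with $r_t>0$. Put $z_t=r_t/(1-\rho)$ and $\mu_t=c_tx_t^\top P_0x_t$. The budget is exhausted, so $\sum_t\mu_t=d$. By (3), $\mu_t\ge c_tv_t=z_th_t$. The weights $\omega_t=c_t/h_t$ satisfy $\omega_t\le w_t$ and $\omega_tv_t=z_t$.

For $0<\rho\le1/2$, combine Lemma 2 with $\ln u\le\ln(1/\rho)+\rho u-1$ and $z\le\ln(1+z)+z^2/2$:

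$$\sum_tz_t\le d\ln\frac1\rho+\rho d-d+\sum_t\mu_t\,\frac{\rho+z_t/2}{h_t}.$$

The last sum is at most $d$, because $h_t=\rho+(1-\rho)z_t$.

For $\rho=0$ we have $z_t=h_t$ and $\sum_tz_t^2\le d$. Rounds with $h_t\le d/T$ contribute at most $d$. By Lemma 2, the others contribute at most $d\ln(1+T/d)+d/2$. ∎

Suppose $B_t=B$ and a bound $L_T^*\le\Lambda dB^2$ is known. With $\rho=1/(3+\Lambda)$, Theorem 2 gives, on all of $\mathcal A_\rho(\Sigma)$,

$$\frac{R_T}{dB^2}\le\frac{\Lambda}{2+\Lambda}+\ln(3+\Lambda)+\frac1{3+\Lambda}\le1+\ln(2+\Lambda).$$

This bound is free of $T$, but both the price and the matrix depend on $\Lambda$. The next section removes that dependence.

## 4 Adapting to the Loss

**Lemma 3.** *If $x_1^T$ spans $\mathbb R^d$, then (1) has a unique solution $\Sigma\succ0$. For invertible $W$, the solution for $(Wx_t)$ is $W\Sigma W^\top$.*

*Proof.* Let $\varphi(u)=u-1-\ln u$ for $u\ge1$ and $\varphi(u)=0$ for $0\le u<1$. This function is convex and differentiable, with $\varphi'(u)=(1-1/u)_+$ and $\varphi(u)\ge u/2-1$. The function

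$$f(P)=-\ln\det P+\sum_t\varphi(x_t^\top Px_t)$$

is strictly convex on $P\succ0$. Its sublevel sets are compact, since $f(P)\ge-\ln\det P+\frac12\operatorname{tr}(\Pi_TP)-T$. It therefore has exactly one stationary point, and $\nabla f(\Sigma^{-1})=0$ is (1). The second claim follows by substitution. ∎

We now choose the price online. Divide labels and predictions by $B$, so that $B=1$. Given $A_0$ and a rule for the rates, set $Z_0=0$, $M_t=d+\hat L_t$ and $a_t=M_{t-1}(M_{t-1}+4)/d$. The *adaptive price strategy* is

$$\begin{aligned}
q_t&=\operatorname{clip}_{[0,1]}(a_tg_t-Z_{t-1}),&\qquad \rho_t&=(Z_{t-1}+q_t)/a_t,\\
\alpha_t&=\min\Big\{1,\frac{1-g_t}{1-\rho_t}\Big\},&\qquad \hat y_t&=\operatorname{clip}_{[-1,1]}(\alpha_tp_t),
\end{aligned}\tag{APS}$$

followed by $Z_t=(Z_{t-1}+q_t-\ell_t)_+$ once the label arrives. When $r_t=0$, the unclipped prediction moves from the Vovk–Azoury–Warmuth forecast at $\rho_t=0$ to the ridge forecast at $\rho_t\ge g_t$.

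**Lemma 4.** *Let $K\ge1$, and suppose that*

1. $\sum_tc_tx_tx_t^\top\succeq A_0$,
2. $\sum_tr_t\le d$,
3. $\sum_t(g_t-\rho)_+\le d\ln(K/\rho)$ *for all* $\rho\in(0,1]$.

*Then (APS) satisfies*

$$R_T\le dB^2\Big(\ln\Big(1+\frac{L_T^*}{dB^2}\Big)+\ln K+\ln(1+\ln K)+9\Big). \tag{6}$$

*Condition 3 holds whenever $w_tx_t^\top P_0x_t\le K$ for all $t$.*

The proof is in Appendix A.

*Proof of Theorem 1.* Let $\nu_t=x_t^\top\Sigma^{-1}x_t$, and run (APS) with $A_0=\Sigma$ and $r_t=(\nu_t-1)_+$. Then $c_t=(1-1/\nu_t)_+$, so (1) gives Condition 1. Multiplying (1) by $\Sigma^{-1}$ and taking the trace gives $\sum_tr_t=\sum_tc_t\nu_t=d$. Finally, $w_t\nu_t\le1$, so Lemma 4 applies with $K=1$.

After $\Sigma$ has been inverted once, each round takes $O(d^2)$ time by Sherman–Morrison. The lower bound (2) is proved in Appendix B. ∎

## 5 Other Measures of Scale

An ellipsoid that approximates the symmetric convex hull of the covariates also gives horizon-free regret, with the same leading constant.

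**Theorem 3.** *Suppose the learner is given $B$, $\Sigma\succ0$ and $\kappa\ge1$ such that*

$$\kappa^{-1}u^\top\Sigma u\le\max_{t\le T}(u^\top x_t)^2\le u^\top\Sigma u\quad\text{for all }u\in\mathbb R^d.$$

*Then a version of (APS) satisfies (6) with $K=2\kappa(1+2\log_2(4\kappa))$. In particular,*

$$R_T\le dB^2\Big(\ln\Big(1+\frac{L_T^*}{dB^2}\Big)+\ln\kappa+O(\ln\ln(4\kappa))\Big).$$

*Proof.* Change coordinates so that $\Sigma=I$; then $\|x_t\|\le1$. We use an online selection rule of the kind studied by Woodruff and Yasuda [2022]. Start with $D=I/(2\kappa)$. Whenever $x_t^\top D^{-1}x_t>1$, mark round $t$ and add $x_tx_t^\top$ to $D$.

The final $D$ dominates every $x_tx_t^\top$, so $D\succeq I/\kappa$. The marked covariates therefore have Gram matrix at least $I/(2\kappa)$.

Each mark at least doubles $\det D$. If there are $nd$ marks, comparing determinant and trace gives $2^n\le1+2\kappa n$. Since $n\le2^{n/2}$ for $n\ge4$, this forces $n\le k:=2\log_2(4\kappa)$.

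Take $A_0=I/K$, with $r_t=1/k$ on marked rounds and $r_t=0$ otherwise. Marked rounds have $c_t=1/(k+1)$, so Conditions 1 and 2 hold. Also $w_tx_t^\top P_0x_t\le K$, so Lemma 4 applies. ∎

We now compare with the two matrices used in earlier work. Let $\mathcal G(\Sigma)$ be the set of sequences with Gram matrix $\Sigma$.

**Theorem 4.** *Let $\Sigma\succ0$.*

*(a) Given $\Sigma$, $B$ and an upper bound $T$ on the number of rounds, a version of (APS) satisfies (6) on $\mathcal A_0(\Sigma)$ with $K=3(2+\ln(1+T/d))^2$.*

*(b) If $d\ge2$ and $L>0$, then $\mathcal V(\mathcal G(\Sigma),\infty,L)=\mathcal V(\mathcal A_0(\Sigma),\infty,L)=\infty$.*

*(c) Let $B=1$, $d\ge2$, $16d\le T<\infty$ and $L\le T$. With universal constants,*

$$\begin{aligned}
\mathcal V(\mathcal G(\Sigma),T,L)&=\Theta\big(d\ln(T/d)\big)&&\text{if }L\ge d\ln(T/d),\\
\mathcal V(\mathcal A_0(\Sigma),T,L)&=\Theta\big(d\ln(1+L/d)+d\ln\ln(T/d)\big)&&\text{if }L\ge d\ln\ln(T/d).
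\end{aligned}$$

The proof is in Appendix B. Part (a) reduces the explicit dependence on the horizon to $\ln\ln T$ under the budget of Malek and Bartlett. Part (b) holds because both older budgets can be exhausted by tiny covariates, at no cost to a comparator of huge norm. Under (1), tiny covariates spend nothing.

## 6 Conclusion

Given the matrix (1), the minimax regret is $dB^2\ln(1+L/(dB^2))\pm O(dB^2)$ at every horizon $T\ge d$ and loss level $L\le TB^2$, and one strategy attains it without knowing either. We have not determined the best additive constant or the value for each individual design when the box condition fails.

## A Analysis of the Adaptive Price Strategy

*Proof of Lemma 4.* Take $B=1$, so that $0\le\ell_t\le4$.

**The prices.** If $q_t>0$, then $\rho_t\le g_t<1$. If $q_t=0$, then $\rho_t=Z_{t-1}/a_t\le\rho_{t-1}$, where $\rho_0=0$, because $a_t$ is nondecreasing. Hence $\rho_t\in[0,1)$. Also, $q_t<1$ implies $\rho_t\ge g_t$. Together these facts give

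$$(g_t-\rho_t)_+=q_t(g_t-\rho_t). \tag{7}$$

**One round.** Clipping cannot increase the loss, so convexity gives $\ell_t\le\alpha_t(p_t-y_t)^2+(1-\alpha_t)y_t^2$. Multiplying by $1-\rho_t$,

$$(1-\rho_t)\ell_t\le(1-g_t)(p_t-y_t)^2+(g_t-\rho_t)_+ .$$

Define $f_t(\rho)=\rho\ell_t+(g_t-\rho)_+$. By Lemma 1 and Conditions 1 and 2,

$$R_T\le d+\sum_tf_t(\rho_t). \tag{8}$$

**Comparison with a fixed price.** Let $\rho\ge0$. By (7) and $(g_t-\rho)_+\ge q_t(g_t-\rho)$,

$$f_t(\rho_t)-f_t(\rho)\le(\rho_t-\rho)(\ell_t-q_t).$$

Since $Z_{t-1}=a_t\rho_t-q_t$ and $Z_t^2\le(a_t\rho_t-\ell_t)^2$,

$$\rho_t(\ell_t-q_t)\le\frac{Z_{t-1}^2-Z_t^2+\ell_t^2}{2a_t}.$$

The update of $Z_t$ also gives $\sum_t(q_t-\ell_t)\le Z_T$. Summing, and using that $a_t$ is nondecreasing,

$$\sum_t\big(f_t(\rho_t)-f_t(\rho)\big)\le\rho Z_T-\frac{Z_T^2}{2a_T}+\sum_t\frac{\ell_t^2}{2a_t}\le\frac{a_T\rho^2}2+2. \tag{9}$$

For the last step, $a_t\ge M_{t-1}M_t/d$ implies $\ell_t^2/(2a_t)\le2d(1/M_{t-1}-1/M_t)$, and $M_0=d$.

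**Choice of the fixed price.** Put $m=M_T/d\ge1$ and $\rho=1/m$. Since $a_T\le M_T(M_T+4)/d$,

$$\rho\hat L_T+\frac{a_T\rho^2}2\le\frac{3d}2+\frac{2d-d^2}{M_T}\le\frac{3d}2+1 .$$

Combining this with (8), (9) and Condition 3 gives

$$R_T/d\le C+\ln m,\qquad C=\tfrac{11}2+\ln K.$$

Let $\Lambda=L_T^*/d$. Then $m=1+\Lambda+R_T/d\le1+\Lambda+C+m/2$, so $m\le2(1+C)(1+\Lambda)$. Therefore

$$R_T/d\le\ln(1+\Lambda)+\ln K+\tfrac{11}2+\ln(13+2\ln K).$$

This implies (6), because $\frac{11}2+\ln13<9$.

**The sufficient condition.** Suppose $w_tx_t^\top P_0x_t\le K$ for all $t$, and let $N$ rounds have $g_t>\rho$. Apply (3) and Lemma 2, with $\omega_t=w_t$ on these rounds and zero elsewhere:

$$\sum_t(g_t-\rho)_+\le d\ln(1+KN/d)-\rho N\le d\ln(K/\rho).$$

The last inequality uses $\ln u\le\ln(K/\rho)+\rho u/K-1$ and $\rho\le K$. ∎

## B Remaining Proofs

Throughout, $B=1$. An invertible change of covariates $x\mapsto Wx$ preserves $L_T^*$ and transforms each of the three scale matrices by $\Sigma\mapsto W\Sigma W^\top$. For $\mathcal A_0$, this holds because $v_t$, and hence (4), is unchanged. A fixed-design lower bound for one spanning sequence therefore applies to $\mathcal E(\Sigma)$, $\mathcal A_0(\Sigma)$ and $\mathcal G(\Sigma)$, for every $\Sigma\succ0$.

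*Proof of (2).* Present the $d$ basis vectors, with labels $y_t\in\{\pm1\}$ satisfying $y_t\hat y_t\le0$. The best loss is zero and the regret is at least $d$. This also settles the case $L<d$.

Now let $n=\lfloor L/d\rfloor\ge1$. For each coordinate in turn, present its basis vector multiplied by $\xi_j=\sqrt{j/n}$, for $j=1,\dots,n$. Draw the coordinates of $\theta$ independently from the density $\pi(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Given $\theta$, draw independent labels in $\{\pm1\}$ with means $\theta^\top x_t$.

The game has $nd\le T$ rounds, and the zero predictor has loss $nd\le L$. The expected regret is at least $\sum_t\mathbb E(\hat y_t-\theta^\top x_t)^2$.

We use the van Trees inequality [Gill and Levit, 1995]. For a smooth prior $\pi$ vanishing at the ends of its interval, and a regular model with Fisher information $I(u)$, every estimator has Bayes squared error at least $1/(\mathbb E_\pi I+\int\pi'^2/\pi)$.

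Here $\int\pi'^2/\pi=10$ and $\mathbb E_\pi[u^2/(1-u^2)]=1/4$. A label with mean $u\xi$ has information

$$\frac{\xi^2}{1-u^2\xi^2}\le\xi^2\Big(1+\frac{\xi^2u^2}{1-u^2}\Big),$$

whose prior mean is at most $\xi^2(1+\xi^2/4)$. Labels from other coordinates are independent of the current coordinate, so we may condition on them.

Let $Q_j=\sum_{i\le j}\xi_i^2=j(j+1)/(2n)$. Each coordinate contributes expected regret at least

$$\sum_{j=1}^n\frac{\xi_j^2}{10+Q_{j-1}(1+\xi_j^2/4)}\ge\sum_{j=1}^n\frac{\xi_j^2-\xi_j^4/4}{10+Q_{j-1}}\ge\ln\Big(1+\frac{Q_n}{10}\Big)-\frac12 .$$

The last step uses $\xi_j^4/(10+Q_{j-1})\le\xi_j^4/Q_j\le2/n$. The right side equals $\ln(n+21)-\ln20-\frac12$, which exceeds $\ln(1+L/d)-4$. Some label sequence attains at least the expected regret. ∎

*Proof of Theorem 4(a).* Mark with $^\circ$ the quantities of recursion (4) for $\rho=0$ and $A_0^\circ=\Sigma$. Let $\Gamma=2+\ln(1+T/d)$. Run (APS) with $A_0=\Sigma/\Gamma$ and the rates for which $c_t=c_t^\circ/\Gamma$.

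Condition 1 holds with equality. Since $r_t=c_t/(1-c_t)\le r_t^\circ/\Gamma$, Theorem 2 gives Condition 2.

For Condition 3, note that $A_t-\Pi_t=(A_t^\circ-\Pi_t)/\Gamma$. Hence $A_t\succeq A_t^\circ/\Gamma$ and $g_t\le h_t\le\Gamma h_t^\circ$. If $g_t>\rho$ with $\rho\in(0,1]$, then $1/c_t^\circ=1+1/h_t^\circ\le2\Gamma/\rho$. Since $\sum_tc_t^\circ x_t^\top\Sigma^{-1}x_t=d$,

$$\sum_{t:\,g_t>\rho}x_t^\top P_0x_t\le\frac{2\Gamma^2d}\rho .$$

By (3) and Lemma 2, $\sum_t(g_t-\rho)_+\le d\ln(1+2\Gamma^2/\rho)\le d\ln(3\Gamma^2/\rho)$. ∎

Parts (b) and (c) rest on the following adversary. Its first phase exploits the obstruction to scale-free regret in two dimensions found by Chen et al. [2026]. Its second phase makes the announced matrix correct.

**Lemma 5.** *Let $d\ge2$, $k=\lfloor d/2\rfloor$ and $b\ge3$, and let $n\ge1$ be an integer. Against any strategy, the adversary can force $\hat L_T\ge kn$ and $L_T^*\le kn/(b-1)^2$. It can do so within $\mathcal G(\Sigma)$ in at most $3db^{2n}$ rounds, and within $\mathcal A_0(\Sigma)$ in at most $d\exp(3b^{4n})$ rounds.*

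*Proof.* Take $\Sigma=I$. Split $\mathbb R^d$ into blocks consisting of $k$ coordinate planes and at most one line.

**First phase.** In each plane, start with $\theta=0$. For $j=1,\dots,n$, play a vector $x_j\perp\theta$ in that plane with norm $b^{j-n}/2$. Choose $y_j\in\{\pm1\}$ with $y_j\hat y_j\le0$, and add $y_jx_j/\|x_j\|^2$ to $\theta$.

The learner loses at least $1$ per round. After update $j$ we have $\theta^\top x_j=y_j$, and later updates change this value by at most $\sum_{i\ge1}b^{-i}=1/(b-1)$. The final $\theta$ thus has loss at most $n/(b-1)^2$ in the plane, and norm at most $2b^n/(b-1)\le b^n$. Combine these vectors into one $\theta\in\mathbb R^d$, equal to zero on the remaining line.

**Second phase.** The unspent budget is $I-\sum_tc_tx_tx_t^\top$, where $c_t=1$ for $\mathcal G$ and $c_t=h_t/(1+h_t)$ for $\mathcal A_0$. After the first phase it is block diagonal. It is also positive definite, because $\sum_j\|x_j\|^2<1$ in each plane.

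Let $\delta=b^{-n}$, and choose an orthonormal eigenbasis of the unspent budget in each block. For each basis vector $u$, play $\delta u$ repeatedly until its eigenvalue is exhausted. Shorten the last vector so that the eigenvalue reaches exactly zero, which is possible by continuity. Use the labels $\theta^\top x_t\in[-1,1]$, which add nothing to the loss of $\theta$.

**Number of rounds.** For $\mathcal G$, a block takes at most $n+2(b^{2n}+1)\le3b^{2n}$ rounds.

For $\mathcal A_0$, in the $i$th round played in a block, that block of $A_t$ has norm at most $1+i$. A full-length round of the second phase therefore has $c_t\ge\delta^2/(2+i)$ and spends trace at least $\delta^4/(2+i)$. The block's budget has trace at most $2$, and at most two rounds are shortened. If the block lasts for $N$ rounds, then

$$\ln\frac{N+3}{n+3}\le\sum_{i=n+1}^N\frac1{2+i}\le2b^{4n}+1 .$$

So the block terminates within $\exp(3b^{4n})$ rounds. There are at most $d$ blocks. ∎

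*Proof of Theorem 4(b) and (c).* For (b), fix $n$ and choose $b$ with $kn/(b-1)^2\le L$. The regret is at least $kn-L$, and $n$ is arbitrary.

For (c), take $b=3$. Lemma 5 gives regret at least $3kn/4\ge dn/4$, with $L_T^*\le dn/8$. Choose

$$n=\Big\lfloor\log_9\frac T{3d}\Big\rfloor\ \text{ for }\mathcal G,\qquad n=\Big\lfloor\log_{81}\frac{\ln(T/d)}3\Big\rfloor\ \text{ for }\mathcal A_0 .$$

These choices respect both the horizon and the stated ranges of $L$. If $n<1$, then $T/d$ is bounded by a universal constant and the lower bound $d$ suffices. We obtain lower bounds of order $d\ln(T/d)$ and $d\ln\ln(T/d)$, respectively. The bound (2), applied to $\mathcal A_0(\Sigma)$, supplies the term $d\ln(1+L/d)$.

The upper bound for $\mathcal A_0$ is part (a). For $\mathcal G$, Gaillard et al. [2019, Theorem 7 and the remarks after it] give a strategy that uses only the Gram matrix and a parameter $\lambda>0$. Its regret in at most $T$ rounds is at most $\lambda T+d\ln(1+1/\lambda)$. Take $\lambda=d/T$. ∎
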